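# When Bounded Input Alphabets Suffice for Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Memoryless single-hop networks with independent messages, without feedback or cost constraints, are considered. The input alphabets are arbitrary sets, and every output law belongs to a fixed class $\mathcal P$ of densities bounded in $L^2$. If $\mathcal P$ is totally bounded in total variation, the capacity region is shown to be approached within $\epsilon$ by a number of input letters, and a block length, depending only on $\mathcal P$, $\epsilon$ and the pattern of messages. This covers all interference channels with given finite output alphabets. The bounds are not explicit. Total boundedness is also necessary: for every other $L^2$-bounded class and every $N$, some $K$-user interference channel has sum capacity of order $K$, while $N$ letters per sender achieve only $O(\sqrt{K\log K})$. Finally, no such reduction holds for multiple access channels with feedback, even with a fixed finite output alphabet.

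## I. Introduction

Cardinality bounds are what turn a coding problem on abstract alphabets into a finite one. The oldest says that a point-to-point channel with $q$ output letters needs at most $q$ input letters [2, Sec. 4.5]. For networks, Jeon [1] developed a notion of typicality that carries the packing and covering lemmas, and with them many inner bounds, to standard Borel alphabets. He also pointed out that the resulting regions are infinite-dimensional optimization problems. This raises a question about the capacity region itself. Is a network on abstract alphabets always close to a finite network whose size can be bounded in advance?

Two kinds of partial answers exist. The first starts from a single-letter formula and reduces the variables in it. Examples are the support lemma [3, App. C], the perturbation method [4], and the approximate bounds for the information bottleneck [5] and the amplitude-constrained Gaussian channel [6]. This does not reach general interference networks, where the classical inner bounds are not tight [7], [8] and capacities can be uncomputable [9]. The second kind discretizes a given channel more and more finely [10], [11]. There the number of letters depends on the channel. With several senders, compactness of the output laws does not immediately remove this dependence. A letter of one sender is a row of an arbitrary matrix of output laws, and there can be infinitely many rows, all far apart.

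In this paper, the question is settled for single-hop networks without feedback or costs, under the standing assumption that the output densities lie in an $L^2$-bounded class $\mathcal P$. Boundedly many letters approach the capacity region of all such networks of each given layout if and only if $\mathcal P$ is totally bounded. The same condition decides whether a bounded block length suffices. When it fails, bounded alphabets can be confined to an arbitrarily small fraction of the sum capacity, provided the number of users is large. For peak-limited signals in Gaussian noise, the condition holds exactly when the receiver is finite-dimensional. We know of no earlier bound of this kind even for general two-user interference channels with binary outputs.

The positive result rests on an embedding lemma for arrays. It is a form of the testability of hereditary properties [12]–[15], and its proof uses the Aldous–Hoover representation [16]–[18] with a resampling idea from [14], [15], [19]. The continuity estimate uses the letter-by-letter replacement of [20]. The negative result uses a Ramsey argument familiar from spreading models [21], and the random on–off table in the feedback example resembles that of [22].

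Section II gives the definitions and Section III two basic estimates. Section IV proves the embedding lemma. Sections V and VI prove the two halves of the characterization, and Section VII treats feedback.

## II. Definition of Channels and Codes

We write $[n]=\{1,\dots,n\}$, take $\log$ to base 2, and print random variables in bold. The binary entropy function is $h_2$. Inequalities between vectors, subtraction of a scalar from a vector, and positive parts $(\cdot)^+$ are understood coordinatewise.

**Definition II.1 (Receiver classes).** Let $\nu$ be a probability measure on a standard Borel space $Y$. A *receiver class* is a nonempty set $\mathcal P$ of probability densities with respect to $\nu$ such that
$$B:=\sup_{p\in\mathcal P}\|p\|_{L^2(\nu)}<\infty .$$
It is *totally bounded* if, for every $\delta>0$, it can be split into finitely many cells of $L^1(\nu)$-diameter at most $\delta$.

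Note that $B\ge1$.

**Example II.2 (Finite outputs).** All distributions on a finite set, with $\nu$ uniform, form a totally bounded receiver class.

**Example II.3 (Gaussian noise).** Let $\nu$ be the standard Gaussian measure on $\mathbb R^d$, where $1\le d\le\infty$. Let $\mathcal P$ consist of its shifts by vectors $u$ with $\|u\|_2\le A$, where $A>0$. Then $B^2=e^{A^2}$. The $L^1$ distance between two shifts is a continuous, strictly increasing function of $\|u-u'\|_2$. Hence $\mathcal P$ is totally bounded if and only if $d<\infty$.

**Definition II.4 (Layouts and channels).** A *layout* consists of $J$ messages, $K$ senders and $L$ receivers. Sender $k$ knows the messages in $T_k\subseteq[J]$, receiver $\ell$ wants those in $D_\ell\subseteq[J]$, and every message is wanted by some receiver.

A *channel over* $\mathcal P$ consists of nonempty sets $X_1,\dots,X_K$ and arbitrary maps
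$$\kappa_\ell:X_1\times\cdots\times X_K\to\mathcal P,\qquad \ell\in[L].$$
An *$N$-letter restriction* replaces each $X_k$ by a nonempty subset with at most $N$ elements.

The $K$-user interference channel is the layout with $J=K=L$ and $T_k=D_k=\{k\}$. In Example II.3, a channel may mix its inputs by any functions bounded by $A$ before the noise is added.

**Definition II.5 (Codes).** An *encoder* $f$ of length $n$ consists of message sets $[M_1],\dots,[M_J]$ and maps
$$f_{k,t}:\prod_{j\in T_k}[M_j]\to X_k,\qquad k\in[K],\ t\in[n].$$
Its *size* is $\max(n,M_1,\dots,M_J)$. We write $f_t(m)$ for the tuple of inputs at time $t$.

The messages $\mathbf m_j$ are independent and uniform. Given $\mathbf m=m$, the letters of the output $\mathbf y_\ell^n$ are independent with densities $\kappa_\ell(f_t(m))$. A *code* is an encoder together with a measurable decoder at each receiver. Its rates are $n^{-1}\log M_j$, and its *error* is the largest average error probability of a receiver.

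The *capacity region* $\mathcal C(\kappa)$ is the set of $R\in[0,\infty)^J$ such that, for every $\epsilon>0$, some code has rates at least $R-\epsilon$ and error at most $\epsilon$.

To an encoder we attach the vector $\rho(f)$ with coordinates
$$\rho_j(f):=\min_{\ell:\,j\in D_\ell}\frac1n I(\mathbf m_j;\mathbf y_\ell^n).$$

## III. Basic Properties

The first lemma is Ahlswede's multi-letter formula [23], with the dependence of the constants recorded.

**Lemma III.1 (Multi-letter formula).** *Fix a layout and a receiver class.*

1. *Every encoder satisfies $\sum_j I(\mathbf m_j;\mathbf y_\ell^n)\le 2n\log B$ for each $\ell$.*
2. *The encoder of a code with error at most $\epsilon\le1/2$ satisfies $n\rho_j(f)\ge(1-\epsilon)\log M_j-h_2(\epsilon)$.*
3. *Given $N$ and $\epsilon>0$, there is $n_0$, independent of the channel, with the following property. For every encoder $f$ of size at most $N$ and every $n'\ge n_0$, some code of length $n'$, using only letters of $f$, has rates at least $\rho(f)-\epsilon$ and error at most $\epsilon$.*

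*Consequently, $\mathcal C(\kappa)$ is the closure of the set of $R$ with $0\le R\le\rho(f)$ for some $f$.*

*Proof.* 1) By independence, the sum is at most $I(\mathbf m;\mathbf y_\ell^n)$, which is at most $n\sup_{p\in\mathcal P}\int p\log p\,d\nu$. Jensen's inequality gives $\int p\log p\,d\nu\le\log\int p^2\,d\nu\le2\log B$.

2) This is Fano's inequality.

3) Use $f$ in $b=\lfloor n'/n\rfloor$ blocks, and pad the remaining slots. For message $j$, draw $\lceil2^{n'(\rho_j-\epsilon)}\rceil$ independent uniform codewords from $[M_j]^b$. If $\rho_j\le\epsilon$, there is nothing to decode.

Otherwise, a receiver wanting message $j$ sums the information density $\imath$ of $(\mathbf m_j,\mathbf y_\ell^n)$ over the blocks. It looks for a unique codeword whose sum is at least $bn(\rho_j-\epsilon/2)$.

Over the ensemble, the blocks are i.i.d. We have $\imath\le\log N$ and $\Pr(\imath\le-u)\le2^{-u}$, so $\mathrm E\,\imath^2\le(\log N)^2+5$. By Chebyshev's inequality, the true codeword fails with probability at most $4((\log N)^2+5)/(b\epsilon^2)$. A false codeword passes with probability at most $2^{-bn(\rho_j-\epsilon/2)}$. Hence some false codeword passes with probability at most
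$$2^{n\rho_j}\,2^{-bn\epsilon/2}\le N2^{-b\epsilon/2}.$$
Sum these bounds over messages and receivers, and fix good codebooks. ∎

The decoder above uses one test function per message, and only its variance matters. This is why $n_0$ does not depend on the alphabets.

**Lemma III.2 (Continuity lemma).** *Let $\mathbf m$ take finitely many values, and let $\mathbf w$ be a function of it. For $t\in[n]$, let $p_t(m)$ and $p'_t(m)$ be probability densities with respect to a probability measure $\nu_t$, with $L^2$ norms at most $B$. Given $\mathbf m=m$, let $\mathbf y^n$ and $\mathbf y'^n$ have independent letters with these densities. If*
$$\frac1n\sum_{t}\mathrm E\,\|p_t(\mathbf m)-p_t'(\mathbf m)\|_1\le\delta,$$
*then $|I(\mathbf w;\mathbf y^n)-I(\mathbf w;\mathbf y'^n)|\le18Bn\sqrt\delta$.*

*Proof.* Integrating $|1+\ln u|\le2u^{1/2}+u^{-1/2}$ gives
$$|a\ln a-b\ln b|\le2|a-b|^{1/2}\bigl(1+\max(a,b)\bigr),\qquad a,b\ge0 .$$
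Put $\varphi(p)=\int p\log p\,d\nu_t$. For densities of $L^2$ norm at most $B$, the Cauchy–Schwarz inequality yields
$$|\varphi(p)-\varphi(p')|\le\frac{2(1+2B)}{\ln2}\|p-p'\|_1^{1/2}\le9B\|p-p'\|_1^{1/2}.\tag{1}$$

Replace the letters one at a time. At step $t$, let $\mathbf z$ denote the other letters, some of which have already been replaced. The information changes by $I(\mathbf w;\mathbf y_t|\mathbf z)-I(\mathbf w;\mathbf y'_t|\mathbf z)$, and
$$I(\mathbf w;\mathbf y_t|\mathbf z)=\mathrm E\,\varphi\bigl(\mathrm E[p_t(\mathbf m)|\mathbf w,\mathbf z]\bigr)-\mathrm E\,\varphi\bigl(\mathrm E[p_t(\mathbf m)|\mathbf z]\bigr).$$
The conditional expectations are mixtures, so (1) applies to them. By Jensen's inequality, each of the two terms changes by at most $9B(\mathrm E\|p_t(\mathbf m)-p'_t(\mathbf m)\|_1)^{1/2}$. Sum over $t$ and use concavity of the square root. ∎

## IV. Embedding Lemma

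Throughout this section, $J$ and a finite set $C$ of colors are fixed.

**Definition IV.1 (Arrays and stacks).** An *array* is a map $F:[M_1]\times\cdots\times[M_J]\to C$. An array $G$, possibly on another domain, is a *minor* of $F$ if
$$G(m)=F\bigl(\phi_1(m_1),\dots,\phi_J(m_J)\bigr)$$
for some maps $\phi_1,\dots,\phi_J$.

A *stack* is a finite nonempty list $(F_1,\dots,F_n)$ of arrays with a common domain. The *distance* between two stacks of the same shape is the fraction of pairs $(t,m)$ at which they differ. For stacks, $G\preceq F$ means that each array of $G$ is a minor of some array of $F$.

We need a version of the Aldous–Hoover representation in which the latent variables can be read back from the array. Let $\mathbf z$ be a random element of $C^{\mathbb Z^J}$. Call it *exchangeable* if its law is unchanged when an injection $\mathbb Z\to\mathbb Z$ is applied to each axis separately.

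A *face* is a pair $e=(S,a)$ with $S\subseteq[J]$ and $a\in\{1,2,\dots\}^S$. We write $(S',a')\le(S,a)$ if $S'\subseteq S$ and $a'=a|_{S'}$. Put
$$V(e)=\prod_{j\in S}\bigl(\mathbb Z_{\le0}\cup\{a_j\}\bigr)\times\prod_{j\notin S}\mathbb Z_{\le0}.$$
Let $\boldsymbol\omega(e)$ be the restriction of $\mathbf z$ to $V(e)$, with each index $a_j$ renamed as $1$.

**Lemma IV.2 (Representation lemma; cf. [18, Ch. 7]).** *Let $\mathbf z$ be exchangeable, and let $\boldsymbol\theta(e)$ be i.i.d. uniform on $[0,1]$ and independent of $\mathbf z$. There are Borel maps $\Psi_S$ and $\Phi$ such that the variables*
$$\boldsymbol\xi(e)=\Psi_S\bigl(\boldsymbol\omega(e),\boldsymbol\theta(e)\bigr),\qquad e=(S,a),$$
*are i.i.d. uniform on $[0,1]$, and almost surely*
$$\mathbf z(a)=\Phi\bigl((\boldsymbol\xi(S,a|_S))_{S\subseteq[J]}\bigr)\quad\text{for all }a\in\{1,2,\dots\}^J.\tag{2}$$

*Proof.* Fix $e=(S,a)$. Let $\mathbf z^e$ be the family of all entries $\mathbf z(b)$ with $b|_S\ne a$, and let $\partial\boldsymbol\omega(e)$ be its subfamily with $b\in V(e)$. Both are empty if $S=\emptyset$. The family $\partial\boldsymbol\omega(e)$ consists of the entries of the $\boldsymbol\omega(e')$ with $e'<e$. If $e'\not\ge e$, then $\boldsymbol\omega(e')$ is a part of $\mathbf z^e$.

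We claim that $\boldsymbol\omega(e)$ and $\mathbf z^e$ are conditionally independent given $\partial\boldsymbol\omega(e)$. Let $\mathbf h$ be a real function of finitely many entries of $\boldsymbol\omega(e)$. On each axis $j$, take a bijection from $\mathbb Z$ onto the $j$th side of $V(e)$. Choose it to fix the indices read by $\mathbf h$, and also $a_j$ if $j\in S$.

By exchangeability, $(\mathbf h,\mathbf z^e)$ and $(\mathbf h,\partial\boldsymbol\omega(e))$ have the same law up to this renaming. Thus $\mathrm E[\mathbf h|\mathbf z^e]$ and $\mathrm E[\mathbf h|\partial\boldsymbol\omega(e)]$ have the same second moment. The latter is an orthogonal projection of the former, so they are equal. This proves the claim.

Identify the space of values of $\boldsymbol\omega(e)$ with a Borel subset of $[0,1]$. Let $\Gamma_S(\cdot|\cdot)$ be its conditional distribution function given $\partial\boldsymbol\omega(e)$. By exchangeability, this depends only on $S$. Define
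$$\boldsymbol\xi(e)=(1-\boldsymbol\theta(e))\,\Gamma_S\bigl(\boldsymbol\omega(e)-\,\big|\,\partial\boldsymbol\omega(e)\bigr)+\boldsymbol\theta(e)\,\Gamma_S\bigl(\boldsymbol\omega(e)\,\big|\,\partial\boldsymbol\omega(e)\bigr),$$
where the minus sign denotes a left limit. This is the randomized probability integral transform. Given $\partial\boldsymbol\omega(e)$, the variable $\boldsymbol\xi(e)$ is uniform, and $\boldsymbol\omega(e)$ is almost surely the conditional quantile at $\boldsymbol\xi(e)$.

By the claim, $\boldsymbol\xi(e)$ is independent of the whole family $(\boldsymbol\xi(e'))_{e'\not\ge e}$. Listing any finite set of faces by nondecreasing $|S|$ shows that the $\boldsymbol\xi(e)$ are i.i.d.

By induction on $|S|$, the quantile formula expresses $\boldsymbol\omega(e)$ as a Borel function of $(\boldsymbol\xi(e'))_{e'\le e}$, and this function depends only on $S$. Since $\mathbf z(a)$ is an entry of $\boldsymbol\omega([J],a)$, we obtain (2). ∎

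**Theorem IV.3 (Embedding lemma).** *Let $F^1,F^2,\dots$ be any sequence of stacks, and let $\delta>0$. There are an index $i$ and a stack $G$, of the same shape as $F^i$ and within distance $\delta$ of it, such that $G\preceq F^{i'}$ for infinitely many $i'$.*

*Proof.* **(Passing to a limit)** Given a stack $F$, choose $\mathbf t$ uniformly from $[n]$. For all $j\in[J]$ and $a\in\mathbb Z$, choose $\mathbf m_j(a)$ uniformly from $[M_j]$. Make all choices independently, and put
$$\mathbf z_F(a)=F_{\mathbf t}\bigl(\mathbf m_1(a_1),\dots,\mathbf m_J(a_J)\bigr).$$
This random array is exchangeable. Since $C^{\mathbb Z^J}$ is compact, we may pass to a subsequence along which $\mathbf z_{F^i}$ converges in law to an exchangeable $\mathbf z$.

Call a finite array *admissible* if it agrees with $\mathbf z$ on its domain with positive probability. For all large $i'$, it then agrees with $\mathbf z_{F^{i'}}$ with positive probability, so it is a minor of an array of $F^{i'}$. It therefore suffices to find a stack of admissible arrays within distance $\delta$ of some $F^i$.

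Apply Lemma IV.2 to $\mathbf z$. By (2), for any finite domain, Lebesgue-almost every assignment of numbers $u(e)\in[0,1]$ to its faces makes
$$m\mapsto\Phi\bigl((u(S,m|_S))_S\bigr)\tag{3}$$
an admissible array.

**(Labeling)** Put $\eta=\delta/6$ and $\mathbf 1=(1,\dots,1)$. Write $\boldsymbol\xi_S,\boldsymbol\omega_S,\boldsymbol\theta_S$ for the variables at the face $(S,\mathbf 1|_S)$, and put $\boldsymbol\xi=(\boldsymbol\xi_S)_S$. Choose an integer $r$ and a map $\Phi_r:[r]^{2^J}\to C$ with
$$\Pr\bigl(\Phi(\boldsymbol\xi)\ne\Phi_r(\lceil r\boldsymbol\xi\rceil)\bigr)\le\eta.\tag{4}$$
Next choose Borel maps $\psi_S(\omega,\theta)\in[r]$, each reading only finitely many entries of $\omega$, with
$$\Pr\bigl(\psi_S(\boldsymbol\omega_S,\boldsymbol\theta_S)\ne\lceil r\boldsymbol\xi_S\rceil\text{ for some }S\bigr)\le\eta .$$
Both choices are possible by martingale convergence.

Apply the same maps $\psi_S$ to $\mathbf z_{F^i}$, again with independent uniform $\boldsymbol\theta_S$, and call the resulting vector of labels $\mathbf c$. Only finitely many entries are read. We can therefore fix $i$ so large that the laws of
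$$\bigl(\mathbf c,\mathbf z_{F^i}(\mathbf 1)\bigr)\quad\text{and}\quad\bigl(\lceil r\boldsymbol\xi\rceil,\Phi(\boldsymbol\xi)\bigr)\tag{5}$$
differ by at most $2\eta$ on every event.

**(Resampling)** Let $\mathbf v$ collect the $\boldsymbol\theta_S$ and the samples $\mathbf m_j(a)$ with $a\le0$. It is independent of $(\mathbf t,\mathbf m)$, where $\mathbf m=(\mathbf m_j(1))_j$. Each label has the form $\mathbf c_S=c_S(\mathbf t,\mathbf m|_S,\mathbf v)$.

Given $\mathbf v$, for every $t$ and every face $(S,m|_S)$ of the domain of $F^i$, independently draw $\mathbf u_t(S,m|_S)$ uniformly from
$$\Bigl(\frac{c_S(t,m|_S,\mathbf v)-1}{r},\ \frac{c_S(t,m|_S,\mathbf v)}{r}\Bigr].$$
Let $\mathbf G_t$ be the array (3) formed from $\mathbf u_t$. Given $\mathbf v$, the vector $\mathbf u_t$ has a Lebesgue density. Hence every $\mathbf G_t$ is almost surely admissible.

Given $\mathbf c=c$, the probability that $\mathbf G_{\mathbf t}(\mathbf m)\ne\Phi_r(c)$ equals
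$$\Pr\bigl(\Phi(\boldsymbol\xi)\ne\Phi_r(c)\,\big|\,\lceil r\boldsymbol\xi\rceil=c\bigr).$$
By (4) and (5), its average over $\mathbf c$ is at most $3\eta$. Likewise, $\Pr(F^i_{\mathbf t}(\mathbf m)\ne\Phi_r(\mathbf c))\le3\eta$. The expected distance between $\mathbf G$ and $F^i$ is thus at most $6\eta=\delta$, and some realization has the required properties. ∎

## V. The Totally Bounded Case

A minor is formed by substituting each message separately. It therefore respects what each sender knows, and Theorem IV.3 lets us move an encoder from one channel to another.

**Theorem V.1 (Uniform convergence of the multi-letter formula).** *Fix a layout, a totally bounded receiver class $\mathcal P$, and $\epsilon>0$. There is $N_0$ such that, for every channel over $\mathcal P$ and every encoder $f$ for it, some encoder $g$ of size at most $N_0$ for the same channel satisfies $\rho(g)\ge\rho(f)-\epsilon$.*

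*Proof.* Suppose not. For each $i$, there are then a channel $\kappa^i$ and an encoder $f^i$ for it such that no encoder $g$ for $\kappa^i$ of size at most $i$ satisfies $\rho(g)\ge\rho(f^i)-\epsilon$. The vectors $\rho(f^i)$ lie in $[0,2\log B]^J$. After passing to a subsequence, any two of them differ by at most $\epsilon/2$ in each coordinate.

Choose $\delta>0$ with $18B\sqrt{3\delta}\le\epsilon/2$, and split $\mathcal P$ into finitely many cells of diameter at most $\delta$. Let $F^i_t(m)$ be the $L$-tuple of cells containing the densities $\kappa^i_\ell(f^i_t(m))$. These stacks have a common finite color set.

Theorem IV.3 provides $i$, a stack $G$ within distance $\delta$ of $F^i$, and an index $i'$ exceeding the size of $f^i$, such that $G\preceq F^{i'}$. For each $t$, write
$$G_t(m)=F^{i'}_{t'}\bigl(\phi_{t,1}(m_1),\dots,\phi_{t,J}(m_J)\bigr),$$
where $t'$ depends on $t$. Define
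$$g_{k,t}\bigl((m_j)_{j\in T_k}\bigr)=f^{i'}_{k,t'}\bigl((\phi_{t,j}(m_j))_{j\in T_k}\bigr).$$
This is an encoder for $\kappa^{i'}$. It has the same size as $f^i$, and its stack of colors is $G$.

Compare the output densities of $g$ on $\kappa^{i'}$ with those of $f^i$ on $\kappa^i$. Their $L^1$ distance is at most $\delta$ where the colors agree, and at most $2$ elsewhere. Its average is at most $3\delta$. Lemma III.2 now gives
$$\rho(g)\ge\rho(f^i)-\epsilon/2\ge\rho(f^{i'})-\epsilon,$$
contradicting the choice of $f^{i'}$. ∎

**Theorem V.2 (Uniform cardinality and block length bounds).** *Fix a layout, a totally bounded receiver class $\mathcal P$, and $\epsilon>0$. There are $N$ and $n_0$ such that every channel $\kappa$ over $\mathcal P$ has the following properties.*

1. *Some $N$-letter restriction $\kappa'$ satisfies $(R-\epsilon)^+\in\mathcal C(\kappa')$ for all $R\in\mathcal C(\kappa)$.*
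2. *For every $R\in\mathcal C(\kappa)$ and every $n\ge n_0$, some code of length $n$ has rates at least $R-\epsilon$ and error at most $\epsilon$.*

*Proof.* Let $N_0$ be given by Theorem V.1 for $\epsilon/3$. By Lemma III.1, every $R\in\mathcal C(\kappa)$ has an encoder $g$ of size at most $N_0$ with $\rho(g)\ge R-2\epsilon/3$. Part 3 of that lemma, applied with $\epsilon/3$, proves the second assertion.

For the first, cover $[0,2\log B]^J$ by at most $(1+6\epsilon^{-1}\log B)^J$ cubes of side $\epsilon/3$. In each cube meeting $\mathcal C(\kappa)$, select one point of $\mathcal C(\kappa)$ and an encoder as above. Restrict the channel to the letters used by these encoders. Each sender keeps at most
$$(1+6\epsilon^{-1}\log B)^J\,N_0^{J+1}$$
letters. Every $R\in\mathcal C(\kappa)$ satisfies $R-\epsilon\le\rho(g)$ for one of the selected encoders, so Lemma III.1 completes the proof. ∎

**Remark V.3.** The proof gives no numerical value for $N_0$. For finite outputs, a computable bound on $N_0$ would make the sum capacity of every finite interference channel with rational transition probabilities computable, by a finite search. The results surveyed in [9, Sec. 1] rule this out. This argument does not exclude an explicit bound on the number of letters $N$.

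## VI. Necessity of Total Boundedness

Now let $\mathcal P$ be a receiver class that is not totally bounded. There are then $\gamma>0$ and $p_1,p_2,\dots\in\mathcal P$ with
$$\|p_a-p_b\|_1\ge\gamma\qquad(a\ne b).\tag{6}$$

We will build a channel in which each receiver observes, through these densities, its own sender's letter together with a *tag* depending on all the letters. Repetition lets it learn both. On a small set of letters, however, the tag almost determines the sender's letter, and the receivers become nearly equivalent.

**Lemma VI.1 (Order lemma).** *Given an integer $d\geq1$ and $\beta>0$, the sequence $(p_a)$ can be replaced by a subsequence with the following property.*

*Let $\mathbf m$ take finitely many values, and let $\mathbf w$ be a function of it. For $t\in[n]$, let $a_t(m)$ and $b_t(m)$ be indices, each taking at most $d$ values, such that $a_t(m)<a_t(m')$ if and only if $b_t(m)<b_t(m')$. Given $\mathbf m=m$, let $\mathbf y^n$ and $\mathbf y'^n$ have independent letters with densities $p_{a_t(m)}$ and $p_{b_t(m)}$. Then*
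$$|I(\mathbf w;\mathbf y^n)-I(\mathbf w;\mathbf y'^n)|\le18Bn\sqrt\beta .$$

*Proof.* For $h\le d$ and $a_1<\dots<a_h$, consider the law of $(p_{a_1}(y),\dots,p_{a_h}(y))$ under $\nu$. These laws on $\mathbb R^h$ have uniformly bounded second moments. They are therefore totally bounded in the Wasserstein distance with cost $\|u-u'\|_1$. Apply Ramsey's theorem for each $h\le d$. We obtain a subsequence on which any two increasing $h$-tuples give laws at distance less than $\beta$.

At time $t$, list the values of $a_t$ and of $b_t$ in increasing order. The lists have the same length $h$, and $a_t(m)$ and $b_t(m)$ occupy the same position. Take a coupling $\nu_t$ of the two associated laws with cost less than $\beta$. On $(\mathbb R^h\times\mathbb R^h,\nu_t)$, the coordinate functions are probability densities of $L^2$ norm at most $B$. Corresponding coordinates are at $L^1$ distance less than $\beta$.

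Each mutual information is the integral, against the product reference measure, of a function of the likelihood vectors. It is thus unchanged when computed on these new spaces. Apply Lemma III.2 there. ∎

**Lemma VI.2 (Tag lemma).** *Fix $K\ge2$ and $N$. For all large $Q$, there is a map $s:[Q]^K\to[Q]$ with the following property. Whenever $\mathbf x_1,\dots,\mathbf x_K$ are independent and each takes at most $N$ values in $[Q]$, there are maps $\phi_k:[Q]\to[Q]$ such that*
$$\sum_{k=1}^K\Pr\bigl(\mathbf x_k\ne\phi_k(s(\mathbf x))\bigr)\le1+2\ln K .$$

*Proof.* Put $d=N^K$. For $E\subseteq[Q]^K$, let $v(E)$ be the sum of the sizes of its $K$ coordinate projections. We first find $s$ such that
$$|E|-|s(E)|\le v(E)\qquad\text{whenever }|E|\le d.\tag{7}$$
Choose $s$ uniformly at random. There are $O(Q^v)$ sets with $|E|\le d$ and $v(E)=v$, where the constant depends only on $K$ and $d$. If such a set violates (7), then at least $v+1$ of its tags repeat an earlier tag. This has probability at most $2^d(d/Q)^{v+1}$. Summing over $v\le Kd$, we see that (7) fails with probability $O(1/Q)$. Fix an $s$ satisfying it.

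Let $\mu=\mu_1\times\cdots\times\mu_K$ be the law of $\mathbf x$, and let $w_k$ be the largest mass of an atom of $\mu_k$. If $\sum_k(1-w_k)\le1+2\ln K$, constant maps $\phi_k$ suffice.

Otherwise, list the support of $\mu$ by nonincreasing probability. Call a point *late* if an earlier point has the same tag. For $u>0$, the set $E_u=\{x:\mu(x)>u\}$ is an initial segment of the list. By (7), it contains at most $v(E_u)$ late points. A letter $a$ lies in the $k$th projection of $E_u$ exactly when $\mu_k(a)\prod_{j\ne k}w_j>u$. Integrating over $u$ gives
$$\mu(\text{late})\le\sum_k\prod_{j\ne k}w_j\le\sum_k\exp\Bigl(-\sum_{j\ne k}(1-w_j)\Bigr)\le\frac1K .$$
Let $\phi_k(\sigma)$ be the $k$th coordinate of the first point with tag $\sigma$, and define it arbitrarily if there is no such point. The sum in the statement is then at most $1$. ∎

**Theorem VI.3 (Loss from bounded alphabets).** *Let $\mathcal P$ be a receiver class containing a sequence that satisfies (6), and put $\rho_0=\gamma^2/20$. For every $K\ge2$ and every $N$, there is a $K$-user interference channel over $\mathcal P$, with finite input alphabets, such that:*

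1. *its capacity region contains $(\rho_0,\dots,\rho_0)$;*
2. *every encoder, of any length, in which each sender uses at most $N$ distinct letters in each time slot satisfies*
$$\sum_{k=1}^K\rho_k(f)\le60B\sqrt{K\log K}.$$

*In particular, the last bound holds for the sum capacity of every $N$-letter restriction.*

*Proof.* Apply Lemma VI.1 with $d=N^K$ and $\beta=K^{-2}$. Take $Q$ large and $s$ from Lemma VI.2. Let $X_k=[Q]$ and
$$\kappa_k(x)=p_{\,Qs(x)+x_k}.$$

**(Achievability)** Each sender repeats a uniform letter $n=\lceil24\gamma^{-2}\ln Q\rceil$ times. By (6), for $a\ne b$,
$$\int\sqrt{p_ap_b}\,d\nu\le\sqrt{1-\gamma^2/4}\le e^{-\gamma^2/8}.$$
Maximum likelihood decoding among the $Q^2$ possible indices therefore fails with probability at most $Q^2e^{-n\gamma^2/8}\le1/Q$. The index determines $x_k$, so Fano's inequality gives
$$\rho_k\ge\frac{(1-1/Q)\log Q-1}{n}.$$
As $Q\to\infty$, this tends to $\gamma^2/(24\ln2)>\rho_0$. Lemma III.1 proves the first assertion.

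**(Converse)** The inputs $\mathbf x_{1,t},\dots,\mathbf x_{K,t}$ at time $t$ are independent. Take maps $\phi_{k,t}$ from Lemma VI.2, write $\mathbf s_t=s(\mathbf x_t)$, and put
$$e_k=\frac1n\sum_t\Pr\bigl(\mathbf x_{k,t}\ne\phi_{k,t}(\mathbf s_t)\bigr).$$
Then $\sum_ke_k\le1+2\ln K$.

Compare three receivers, whose densities at time $t$ have the indices
$$Q\mathbf s_t+\mathbf x_{k,t},\qquad Q\mathbf s_t+\phi_{k,t}(\mathbf s_t),\qquad Q\mathbf s_t+1 .$$
The first is receiver $k$. Lemma III.2 compares it with the second, with $\delta=2e_k$. The second and third indices are both strictly increasing functions of $\mathbf s_t$, which takes at most $N^K$ values. Lemma VI.1 therefore compares the second receiver with the third.

The third receiver does not depend on $k$. Calling its output $\mathbf y_0^n$, we obtain
$$\rho_k(f)\le\frac1nI(\mathbf m_k;\mathbf y_0^n)+18B\Bigl(\sqrt{2e_k}+\frac1K\Bigr).$$
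Sum over $k$, and use part 1 of Lemma III.1 and the Cauchy–Schwarz inequality:
$$\sum_k\rho_k(f)\le2\log B+18B\Bigl(\sqrt{2K(1+2\ln K)}+1\Bigr)\le60B\sqrt{K\log K}.\qquad∎$$

**Corollary VI.4 (Characterization).** *For a receiver class $\mathcal P$, the following are equivalent.*

1. *$\mathcal P$ is totally bounded.*
2. *For every layout and every $\epsilon>0$, a number of letters $N$ as in part 1 of Theorem V.2 exists.*
3. *For every layout and every $\epsilon>0$, a block length $n_0$ as in part 2 of Theorem V.2 exists.*

*Proof.* By Theorem V.2, the first condition implies the others. Suppose it fails. Choose $\epsilon\in(0,1/2)$ and $K\ge2$ such that
$$(1-\epsilon)(\rho_0-\epsilon)-h_2(\epsilon)\ge\rho_0/2,\qquad K\rho_0/2>60B\sqrt{K\log K}.$$
Theorem VI.3 immediately refutes the second condition.

Suppose the third holds with some $n_0$. By Lemma III.1, a code of length $n_0$ and error at most $\epsilon$ has $\log M_k\le4n_0\log B+2$. Each sender thus uses at most $N=\lceil4B^{4n_0}\rceil$ letters per slot. Take the channel of Theorem VI.3 for this $N$. A code of length $n_0$ with rates at least $\rho_0-\epsilon$ and error at most $\epsilon$ would have $\rho_k(f)\ge\rho_0/2$ for all $k$. This contradicts that theorem. ∎

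## VII. Some Remarks on Channels with Feedback

Theorem V.1 used the fact that the senders' knowledge consists of independent messages. Feedback lets senders acquire correlated knowledge. The cardinality bound then fails even for finite outputs.

**Theorem VII.1 (Failure with feedback).** *For all positive integers $r$ and $N$, there is a deterministic two-user multiple access channel with finite inputs and $2(4^r+1)$ output letters such that, with perfect output feedback:*

1. *its sum capacity is at least $2r$;*
2. *every $N$-letter restriction has sum capacity at most $r+2\log(8r+10)$.*

*Proof.* Let $U=\{0,1\}^{rd}$, viewing each element as $d$ pieces of $r$ bits. A map $s:U\times U\to\{0,1\}^d$ defines, for each tag $\sigma$, a bipartite graph with edge set $s^{-1}(\sigma)$.

For large $d$, we can choose $s$ so that, in each of these graphs, any $v\le2N$ vertices span at most $rv+1$ edges. Indeed, there are $O(2^{d(rv+1)})$ choices of the tag and the vertices. For a uniformly random $s$, each choice spans at least $rv+2$ edges with probability $O(2^{-d(rv+2)})$. The constants do not depend on $d$, so a union bound applies.

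An input letter is $x_k=(u_k,u'_k,\sigma_k,t_k)\in U\times U\times\{0,1\}^d\times[d]$. The output has two parts. The first is bit number $t_1$ of $s(u'_1,u'_2)$. If
$$t_1=t_2\quad\text{and}\quad\sigma_1=\sigma_2=s(u_1,u_2),$$
the second part consists of piece number $t_1$ of $u_1$ and of $u_2$. Otherwise it is an erasure.

**(Achievability)** Use blocks of $d$ slots, with $t_1=t_2$ running through $[d]$. Each sender puts its message for the next block in $u'_k$. By the end of the block, both senders have learned the tag of these messages through feedback. In the next block they send the messages in $u_k$, with the correct tag. Every block after the first delivers $rd$ bits from each sender without error.

**(Converse)** Fix an $N$-letter restriction, and keep only the vertices $u_k$ occurring in its letters. In the graph of any tag, every nonempty subgraph has a vertex of degree at most $2r+2$. Remove such vertices one at a time, orienting their remaining edges outward. This gives an orientation with outdegrees at most $2r+2$.

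Let $\mathbf q$ record the first part of the output and whether the second is erased. If it is not erased, let $\mathbf q$ also record which endpoint is the tail of the edge $(u_1,u_2)$ in the graph of its tag, and the position of that edge among the edges leaving the tail. Then $\mathbf q$ takes at most $8r+10$ values.

If the second part is erased, $\mathbf q$ determines the output $\mathbf y$. If the tail belongs to sender 1, then $(\mathbf x_1,\mathbf q)$ determines $\mathbf y$, while $(\mathbf x_2,\mathbf q)$ leaves at most $2^r$ possibilities. The other case is symmetric. Hence every joint input law satisfies
$$H(\mathbf y|\mathbf x_1)+H(\mathbf y|\mathbf x_2)\le r+2H(\mathbf q)\le r+2\log(8r+10).$$
The cut-set bound with feedback [3, Ch. 17] states that every achievable pair satisfies $R_1\le I(\mathbf x_1;\mathbf y|\mathbf x_2)$ and $R_2\le I(\mathbf x_2;\mathbf y|\mathbf x_1)$ for some joint input law. The second assertion follows. ∎

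## VIII. Conclusion

For single-hop networks without feedback or costs, and with $L^2$-bounded output densities, total boundedness of the receiver class is exactly what permits a uniform reduction to finite inputs. Under this condition, bounded alphabets and bounded block lengths approach the whole capacity region, and no single-letter formula is needed to see it. Without it, they can miss all but a vanishing fraction of the sum capacity as the number of users grows. Feedback destroys the reduction even for finite outputs.

Two questions remain. One is whether the number of letters in Theorem V.2 can be bounded explicitly. The other is how few users are needed for the reduction to fail over a given class that is not totally bounded.

## References

[1] J. Jeon, "A generalized typicality for abstract alphabets," arXiv:1401.6728, 2014.

[2] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

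[3] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[4] A. Gohari and V. Anantharam, "Evaluation of Marton's inner bound for the general broadcast channel," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[5] C. Hirche and A. Winter, "An alphabet-size bound for the information bottleneck function," arXiv:2611.30697.

[6] L. Barletta and A. Dytso, "Support size of ε-capacity-achieving inputs for the amplitude-constrained AWGN channel," arXiv:2604.14915, 2026.

[7] C. Nair, L. Xia, and M. Yazdanpanah, "Sub-optimality of Han–Kobayashi achievable region for interference channels," in *Proc. IEEE ISIT*, 2015.

[8] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[9] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[10] I. Shomorony and A. S. Avestimehr, "Worst-case additive noise in wireless networks," arXiv:1202.2687, 2012.

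[11] F. Shirani and S. S. Pradhan, "Lattices from linear codes: Source and channel networks," arXiv:2202.11238, 2022.

[12] N. Alon and A. Shapira, "A characterization of the (natural) graph properties testable with one-sided error," *SIAM J. Comput.*, vol. 37, 2008.

[13] V. Rödl and M. Schacht, "Generalizations of the removal lemma," *Combinatorica*, vol. 29, 2009.

[14] L. Lovász and B. Szegedy, "Testing properties of graphs and functions," *Israel J. Math.*, vol. 178, 2010.

[15] T. Austin and T. Tao, "Testability and repair of hereditary hypergraph properties," *Random Structures Algorithms*, vol. 36, 2010.

[16] D. J. Aldous, "Representations for partially exchangeable arrays of random variables," *J. Multivariate Anal.*, vol. 11, 1981.

[17] D. N. Hoover, "Relations on probability spaces and arrays of random variables," preprint, Institute for Advanced Study, 1979.

[18] O. Kallenberg, *Probabilistic Symmetries and Invariance Principles*. Springer, 2005.

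[19] G. Elek and B. Szegedy, "A measure-theoretic approach to the theory of dense hypergraphs," *Adv. Math.*, vol. 231, 2012.

[20] D. Leung and G. Smith, "Continuity of quantum channel capacities," *Comm. Math. Phys.*, vol. 292, 2009.

[21] A. Brunel and L. Sucheston, "On B-convex Banach spaces," *Math. Systems Theory*, vol. 7, 1974.

[22] P. Noorzad, M. Effros, M. Langberg, and T. Ho, "On the power of cooperation: Can a little help a lot?" in *Proc. IEEE ISIT*, 2014.

[23] R. Ahlswede, "Multi-way communication channels," in *Proc. 2nd Int. Symp. Inf. Theory*, Tsahkadsor, 1971.
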